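# Output Feedback Stochastic MPC with Hard Input Constraints and a Near-Optimal Infeasibility Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how rarely an output feedback stochastic model predictive controller (SMPC) can lose feasibility under Gaussian noise and bounded inputs. The plant is linear and stabilizable, and may be unstable. The input and the Kalman estimate are confined to compact polytopes around the origin. For a steady-state filter, any noise level and any $\varepsilon>0$, we construct a time-invariant SMPC whose long-run infeasibility rate is at most $1+\varepsilon$ times the optimal rate $p^\star$ over all causal controllers. With quadratic costs, it solves one linear and one quadratic program per step. Their size is independent of the task length and polylogarithmic in $1/p^\star$, but exponential in the state dimension. We also obtain the small-noise exponent of $p^\star$ from a recursion on polyhedra. On a scalar integrator, this exponent exceeds that of the guarantee of Joa, Bujarbaruah and Borrelli by an arbitrarily large factor.

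## I. Introduction

Under persistent Gaussian noise, no controller can keep a state estimate in a bounded set forever. An SMPC that imposes such a constraint therefore loses feasibility eventually, and its design should make this event rare.

Joa, Bujarbaruah and Borrelli [1] tighten the constraints with a shrinking tube built from a confidence set for one filter innovation. Their Theorem 1 states that a feasible MPC problem remains feasible at the next step with probability at least $1-p_f$. It then survives $T$ steps with probability at least $(1-p_f)^T$. The tube must withstand the worst point of the confidence set at every step, so the tightened sets become empty when $p_f$ is too small. The theorem leaves open how far the admissible values of $p_f$ are from the best possible rate.

Other SMPC schemes avoid infeasibility by changing the setting. There are no state constraints in [2], and the input constraints are probabilistic in [3]. The more recent schemes [4], [5] handle hard input bounds through contraction of the open-loop error dynamics. In particular, [5] assumes a Schur plant.

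For a fixed task length, the optimal success probability is given by dynamic programming [6], and the value functions are log-concave [7]. The standard error bound for their discretization is additive and proportional to the task length times the mesh [8], which makes small rates expensive to certify. Mission-wide guarantees for SMPC are studied in [9]. Stochastic barrier functions give geometric bounds once a suitable function is available [10], [11], and [12] learns such a function as a dominant eigenfunction. Small-noise exit problems are related to deterministic games in [13], [14]. We know of no earlier SMPC of finite size whose infeasibility rate is proved to be near-optimal.

The contributions are the following.

- We turn a certified $L$-step success probability $m$, for slightly shrunken constraints, into the rate $1-m^{1/L}$ for tasks of any length (Theorem 1). The filter need not be in steady state.
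- For a steady-state filter, we reach a rate of at most $(1+\varepsilon)p^\star$ at every noise level. For a fixed plant and fixed constraints, this takes $L=O(\varepsilon^{-4}\log(e/p^\star))$ and $O(L^{n_x+1})$ auxiliary variables (Theorem 2).
- In the same setting, we bound $p^\star$ on both sides by a polyhedral recursion, and the bounds give its exact small-noise exponent (Theorem 3).

Several ingredients are known. First-step constraints appear in [15], the martingale argument goes back to [10], and Minkowski sums are used to build invariant sets in [16], [17]. The new step is to average $L$ copies of a finite-horizon problem with staggered deadlines, and to combine their success probabilities with the Prékopa–Leindler inequality.

*Notation:* $\oplus$ is the Minkowski sum, $\mathbf 1_{\mathcal S}$ is an indicator function, and $|\cdot|$ is the Euclidean norm. $\Psi(s)$ is the probability that a standard Gaussian variable exceeds $s$. $\chi_\nu(s)$ is the probability that a standard Gaussian vector in $\mathbb R^\nu$ has norm at most $s$, with $\chi_0\equiv1$. A maximum of nonnegative numbers over an empty set is $0$.

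## II. Problem Setup

### A. System Dynamics and Estimator

As in [1], the system is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^{n_x}$. The vectors $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, and $R\succ0$. Let $\mathcal F_k$ be generated by $y_{0:k}$ and an independent random seed. A controller is *causal* if $u_k$ is $\mathcal F_k$-measurable.

Under every causal controller, the Kalman estimate obeys
$$\hat x_{k+1}=A\hat x_k+Bu_k+n_k. \tag{2}$$
Here $n_k\sim\mathcal N(0,\Phi_k)$ and the error $e_k=x_k-\hat x_k\sim\mathcal N(0,P_k)$ are each independent of $\mathcal F_k$. Their covariances do not depend on the controller.

### B. Constraints

The input must satisfy $u_k\in\mathcal U$ surely. While the controller is feasible, the state must lie in a polyhedron $\mathcal X$ with conditional probability at least $1-p_x$. Following [1], we enforce this by requiring $\hat x_k\in\hat{\mathcal X}$, where
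$$\mathbb P(x+e_k\in\mathcal X)\ge1-p_x\qquad\forall x\in\hat{\mathcal X},\ k\ge0. \tag{3}$$

**Assumption 1.** $(A,B)$ is stabilizable. The sets $\hat{\mathcal X}$ and $\mathcal U$ are compact polytopes with the origin in their interiors, and (3) holds.

Assumption 1 is in force throughout. Unlike [1], we need $\hat{\mathcal X}$ to be bounded. The next assumption is used only where stated.

**Assumption 2.** $\Phi_k=\Phi\ne0$ for all $k$.

The covariances are constant when $\Sigma_0$ is the steady-state prior covariance of the filter. We write $d=\operatorname{rank}\Phi$ and $n\sim\mathcal N(0,\Phi)$.

### C. The Optimal Infeasibility Rate

Let Assumption 2 hold. For $0<\beta\le1$, define
$$V_0^\beta=\mathbf 1_{\beta\hat{\mathcal X}},\qquad V_{j+1}^\beta(x)=\mathbf 1_{\beta\hat{\mathcal X}}(x)\max_{u\in\beta\mathcal U}\mathbb E\,V_j^\beta(Ax+Bu+n). \tag{4}$$
These functions are upper semicontinuous and nonincreasing in $j$. By dynamic programming [6], [7], $V_j^\beta(x)$ is the largest probability that $\hat x_0,\dots,\hat x_j\in\beta\hat{\mathcal X}$, given $\hat x_0=x$, over causal controllers with inputs in $\beta\mathcal U$. A Markov policy attains it.

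Put $m_j(\beta)=\max_xV_j^\beta(x)$. This is positive, because zero inputs succeed from $x=0$ when the noise is small. Conditioning at time $i$ gives
$$V_{i+j}^\beta(x)\le V_i^\beta(x)\,m_j(\beta). \tag{5}$$
Hence $m_j(1)$ is submultiplicative, and we can define $p^\star$ by
$$1-p^\star=\lim_{j\to\infty}m_j(1)^{1/j}=\inf_{j\ge1}m_j(1)^{1/j}. \tag{6}$$
Since $m_1(1)<1$, we have $p^\star>0$.

Suppose a causal controller with inputs in $\mathcal U$ keeps $\hat x_0,\dots,\hat x_T$ in $\hat{\mathcal X}$ with probability at least $c(1-p)^T$ for all $T$, where $c>0$. Then $p\ge p^\star$ by (6). In particular, $p_f\ge p^\star$ for every design of [1] that uses $\hat{\mathcal X}$ and has a nonempty feasible set.

### D. Solution Approach

We will construct upper semicontinuous log-concave functions $H,J:\mathbb R^{n_x}\to[0,1]$. At time $k$, the controller evaluates $H(\hat x_k)$ and solves
$$\begin{aligned}\min_{c_{0|k},\dots,c_{N-1|k}}\ &\sum_{i=0}^{N-1}\ell(\bar x_{i|k},c_{i|k})+\ell_N(\bar x_{N|k})\\ \text{s.t. }\ &\bar x_{0|k}=\hat x_k,\quad\bar x_{i+1|k}=A\bar x_{i|k}+Bc_{i|k},\quad c_{i|k}\in\mathcal U,\\ &J(\bar x_{1|k})\ge(1-p)H(\hat x_k).\end{aligned} \tag{7}$$
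The horizon $N\ge1$ and the real-valued convex costs are arbitrary, and $p$ is the tolerated rate.

The SMPC is *feasible at time $k$* if $H(\hat x_k)>0$ and (7) has a solution. It then applies $u_k=c^\star_{0|k}$, with ties broken measurably. Otherwise it applies $u_k=0$. We require two properties.

- **(D1)** Feasibility at time $k$ implies $\hat x_k\in\hat{\mathcal X}$.
- **(D2)** Feasibility at time $k$ implies $\mathbb E[H(\hat x_{k+1})\mid\mathcal F_k]\ge(1-p)H(\hat x_k)$.

*Remark 1.* The conclusion of [1, Theorem 1] is (D2) with $H$ the indicator of the feasible set. That choice makes the worst feasible estimate determine the rate. A general $H$ can give little weight to risky estimates that are seldom visited.

## III. Constructing Survival Chains

### A. Scale Factors and Definition

Fix $K$ such that $A_{\rm cl}=A+BK$ is Schur. Let $\mathcal D=\hat{\mathcal X}\oplus(-\hat{\mathcal X})$, and choose $q\ge1$ with $A_{\rm cl}^q\mathcal D\subseteq\frac12\mathcal D$. As in [16], the polytope $\Omega=2\bigoplus_{i=0}^{q-1}A_{\rm cl}^i\mathcal D$ satisfies
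$$A_{\rm cl}\Omega\oplus\mathcal D\subseteq\Omega, \tag{8}$$
because $2A_{\rm cl}^q\mathcal D\oplus\mathcal D\subseteq2\mathcal D$. Choose $\kappa\ge1$ with
$$\Omega\subseteq\kappa\hat{\mathcal X},\qquad K\Omega\subseteq\kappa\,\mathcal U. \tag{9}$$
For given constraint sets, $\kappa$ does not depend on the noise. For an integer $L>\kappa$, set
$$\delta=\frac1{L+\kappa},\qquad\alpha=L\delta,\qquad\beta=(L-\kappa)\delta.$$
Thus $\beta+\kappa\delta=\alpha$ and $\alpha+\kappa\delta=1$.

**Definition 1 (Survival chain).** Let $f_0,\dots,f_{L-1}:\mathbb R^{n_x}\to[0,1]$ be upper semicontinuous and log-concave, with bounded supports. Define
$$g_0=\mathbf 1_{\alpha\hat{\mathcal X}},\qquad g_{j+1}(x)=\mathbf 1_{\alpha\hat{\mathcal X}}(x)\max_{u\in\alpha\mathcal U}f_j(Ax+Bu). \tag{10}$$
These functions form a *survival chain of level* $m=\max g_L$ if $m>0$ and
$$f_j(z)\le\mathbb E\,g_j(z+n_k)\qquad\forall z,\ k\ge0,\ j<L. \tag{11}$$

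The functions $g_j$ are also upper semicontinuous and log-concave. We use two classical results [18], [19].

- *Prékopa's theorem.* Marginals of log-concave functions are log-concave. In particular, $\chi_\nu$ and $z\mapsto\mathbb E\,g_j(z+n_k)$ are log-concave.
- *The Prékopa–Leindler inequality.* If nonnegative integrable functions on a Euclidean space satisfy $\psi(\frac1L\sum_{j<L}\xi^j)\ge\prod_{j<L}\psi_j(\xi^j)^{1/L}$ for all $\xi^0,\dots,\xi^{L-1}$, then $\int\psi\ge\prod_{j<L}(\int\psi_j)^{1/L}$.

We give two constructions of a chain.

### B. The Grid Chain

Let Assumption 2 hold. Let $h$ be the largest number with $[-h,h]^{n_x}\subseteq\delta\mathcal D$. Let $z^1,\dots,z^M$ be the points of $h\mathbb Z^{n_x}$ within sup-norm distance $h$ of $A\hat{\mathcal X}\oplus B\mathcal U$. Since $\delta>1/(2L)$, we have $M=O(L^{n_x})$, with a constant that depends only on $A,B,\hat{\mathcal X},\mathcal U$.

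Given $g_j$, compute $\theta_{j,i}=\mathbb E\,g_j(z^i+n)$. Using only indices with $\theta_{j,i}>0$, set
$$f_j(z)=\max\Big\{\prod_i\theta_{j,i}^{\lambda_i}:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz^i=z\Big\}. \tag{12}$$
Then define $g_{j+1}$ by (10). The next lemma shows that the feedback $K$ absorbs the discretization error, so this error does not accumulate with $j$.

**Lemma 1.** Under Assumption 2, these functions form a survival chain, and $g_j\ge V_j^\beta$ for $0\le j\le L$. In particular, $m\ge m_L(\beta)$.

*Proof.* Each $\log f_j$ is concave and piecewise affine on a polytope. The function $\mathbb E\,g_j(\cdot+n)$ is log-concave and equals $\theta_{j,i}$ at $z^i$, which gives (11). It remains to prove, by induction, the stronger inequality
$$g_j(x+\omega)\ge V_j^\beta(x)\qquad\forall x\in\mathbb R^{n_x},\ \omega\in\delta\Omega. \tag{13}$$
We may assume that the right side is positive. Then $x\in\beta\hat{\mathcal X}$, so $x+\omega\in\alpha\hat{\mathcal X}$ by (9). This settles $j=0$.

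For the step from $j$ to $j+1$, let $u\in\beta\mathcal U$ attain the maximum in (4), and put $z=Ax+Bu$. The input $u+K\omega$ lies in $\alpha\mathcal U$ and takes $x+\omega$ to
$$z'=z+A_{\rm cl}\omega\in A\hat{\mathcal X}\oplus B\mathcal U.$$
The point $z'$ is a convex combination of the vertices $z^i$ of a lattice cell containing it. By (8), each of these satisfies
$$z^i-z\in\delta A_{\rm cl}\Omega\oplus\delta\mathcal D\subseteq\delta\Omega.$$
The induction hypothesis gives $\theta_{j,i}\ge\mathbb E\,V_j^\beta(z+n)=V_{j+1}^\beta(x)$. Therefore $g_{j+1}(x+\omega)\ge f_j(z')\ge V_{j+1}^\beta(x)$. ∎

*Remark 2.* The integrals need not be exact. If each $\theta_{j,i}$ is replaced by a lower bound with error at most $\eta$, then (11) still holds, and the same induction gives $g_j\ge V_j^\beta-j\eta$.

### C. The Quantile Chain

This construction needs neither multivariate integration nor Assumption 2. Let $\Phi\ne0$ be a uniform upper bound, $\Phi_k\preccurlyeq\Phi$ for all $k$, as in [1, Section III-C]. Write $\Phi=GG^\top$, where $G$ has full column rank $d$.

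We define polyhedra in the variables $(x,s)$, where $s$ measures a margin in standard deviations. Start from $\mathcal E_0=\hat{\mathcal X}\times\mathbb R$. Given a finite description $\mathcal E_j=\{(x,s):a_i^\top x+\gamma_is\le b_i\ \forall i\}$, put
$$\begin{aligned}\tilde{\mathcal E}_j&=\big\{(z,s):a_i^\top z+(\gamma_i^2+a_i^\top\Phi a_i)^{1/2}s\le b_i\ \forall i\big\},\\ \mathcal E_{j+1}&=\big\{(x,s):x\in\hat{\mathcal X},\ (Ax+Bu,s)\in\tilde{\mathcal E}_j\text{ for some }u\in\mathcal U\big\}.\end{aligned} \tag{14}$$
By induction, each $\mathcal E_j$ is a polyhedral neighborhood of the origin and is closed under decreasing $s$. Hence $\gamma_i\ge0$. For $s\ge0$, the Cauchy–Schwarz inequality gives
$$(z,s)\in\tilde{\mathcal E}_j\iff(z+G\xi,t)\in\mathcal E_j\ \text{ whenever }t\ge0,\ |\xi|^2+t^2\le s^2. \tag{15}$$
So the part of $\tilde{\mathcal E}_j$ in $\{s\ge0\}$ is compact, and it depends monotonically on the corresponding part of $\mathcal E_j$. Since $\mathcal E_1\subseteq\mathcal E_0$, the numbers
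$$\rho_j=\max\{s:(x,s)\in\mathcal E_j\},\qquad j\ge1,$$
are positive, finite and nonincreasing. Let $\rho_\infty$ be their limit.

**Lemma 2.** The functions
$$f_j(z)=\max\{\chi_{(j+1)d}(s):s\ge0,\ (z,s)\in\alpha\tilde{\mathcal E}_j\}$$
form a survival chain of level $m=\chi_{Ld}(\alpha\rho_L)$.

The proof is in Appendix A.

## IV. Constraint Tightening

We split the estimate into an average of $L$ copies and a remainder. Copy $j$ has to survive only $j$ more steps, within constraints shrunk by the factor $\alpha$. The remainder uses the fraction $1-\alpha$ that is left. Given a survival chain, define
$$H(x)=\max\Big\{\prod_{j=0}^{L-1}g_j(x^j)^{1/L}:\ x=\frac1L\sum_{j=0}^{L-1}x^j+\omega,\ \omega\in\delta A_{\rm cl}\Omega\Big\}, \tag{16}$$
$$J(z)=\max\Big\{\prod_{j=0}^{L-1}f_j(z_j)^{1/L}:\ z=\frac1L\sum_{j=0}^{L-1}z_j+\omega,\ \omega\in\delta A_{\rm cl}\Omega\Big\}. \tag{17}$$
The maxima are attained by compactness. Both functions are upper semicontinuous and log-concave, so (7) is a convex program.

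**Lemma 3.** For a survival chain of level $m$:

1. $H$ vanishes outside $\hat{\mathcal X}$, and $H\ge\prod_{j<L}g_j^{1/L}$.
2. $\mathbb E\,H(z+n_k)\ge J(z)$ for all $z$ and $k$.
3. If $H(x)>0$, there is $u\in\mathcal U$ with $J(Ax+Bu)\ge m^{1/L}H(x)$.

*Proof.* 1) If $H(x)>0$, then $x\in\alpha\hat{\mathcal X}\oplus\delta\Omega\subseteq\hat{\mathcal X}$ by (8) and (9). For the lower bound, take $x^j=x$ and $\omega=0$.

2) Assume $J(z)>0$, and let $(z_j,\omega)$ attain (17). Let $\varphi$ be the standard Gaussian density on $\mathbb R^{n_x}$, and put
$$\psi(\xi)=H(z+\Phi_k^{1/2}\xi)\varphi(\xi),\qquad\psi_j(\xi)=g_j(z_j+\Phi_k^{1/2}\xi)\varphi(\xi).$$
Suppose $\xi=\frac1L\sum_j\xi^j$. The points $z_j+\Phi_k^{1/2}\xi^j$, together with $\omega$, form a decomposition of $z+\Phi_k^{1/2}\xi$ that is allowed in (16). Since $\varphi$ is log-concave, it follows that $\psi(\xi)\ge\prod_j\psi_j(\xi^j)^{1/L}$. The Prékopa–Leindler inequality and (11) give
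$$\mathbb E\,H(z+n_k)\ge\prod_j\big(\mathbb E\,g_j(z_j+n_k)\big)^{1/L}\ge\prod_jf_j(z_j)^{1/L}=J(z).$$

3) Let $(x^0,\dots,x^{L-1},\omega)$ attain (16). We retire copy $0$ and start a new copy at a maximizer $x^L$ of $g_L$. The remainder takes up the difference:
$$x=\frac1L\sum_{j=1}^Lx^j+\omega',\qquad\omega'=\omega+\frac{x^0-x^L}L.$$
Both $x^0$ and $x^L$ lie in $\alpha\hat{\mathcal X}$, and $\alpha/L=\delta$. Thus $\omega'\in\delta A_{\rm cl}\Omega\oplus\delta\mathcal D\subseteq\delta\Omega$.

For $1\le j\le L$, use (10) to choose $u^j\in\alpha\mathcal U$ with $f_{j-1}(Ax^j+Bu^j)=g_j(x^j)$. Set
$$u=\frac1L\sum_{j=1}^Lu^j+K\omega'\in\alpha\mathcal U\oplus\kappa\delta\,\mathcal U=\mathcal U.$$
Then
$$Ax+Bu=\frac1L\sum_{j=1}^L(Ax^j+Bu^j)+A_{\rm cl}\omega',$$
which is a decomposition allowed in (17). Since $g_0(x^0)=1$ and $g_L(x^L)=m$,
$$J(Ax+Bu)\ge\prod_{j=1}^Lg_j(x^j)^{1/L}=m^{1/L}H(x).\qquad∎$$

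*Remark 3.* For the grid chain, take logarithms and keep the weights in (12) as decision variables. Then $\log H(\hat x_k)$ is the value of a linear program, which is infeasible exactly when $H(\hat x_k)=0$. The last constraint in (7) also becomes linear, so (7) is a quadratic program when the costs are quadratic. Each program has $O(LM)=O(L^{n_x+1})$ auxiliary variables and constraints.

## V. Controller Properties

**Theorem 1 (Probabilistic recursive feasibility).** Let Assumption 1 hold. Build $H$ and $J$ from a survival chain of level $m$, and let $1-m^{1/L}\le p<1$. Then the SMPC is feasible at time $k$ if and only if $H(\hat x_k)>0$, and it satisfies (D1) and (D2). For every $T\ge0$,
$$\mathbb P(\text{feasible at }k=0,\dots,T\mid\mathcal F_0)\ge H(\hat x_0)(1-p)^T. \tag{18}$$

*Proof.* Let $H(\hat x_k)>0$. The input from Lemma 3(3), followed by zero inputs, is feasible in (7). The feasible set is compact, so a minimizer exists. Lemma 3(1) gives (D1). Since $n_k$ is independent of $\mathcal F_k$, Lemma 3(2) gives
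$$\mathbb E[H(\hat x_{k+1})\mid\mathcal F_k]\ge J(A\hat x_k+Bu_k)\ge(1-p)H(\hat x_k),$$
which is (D2).

Let $I_k$ be the indicator of feasibility at times $0,\dots,k$. Then $I_{k+1}H(\hat x_{k+1})=I_kH(\hat x_{k+1})$, so
$$\mathbb E[I_{k+1}H(\hat x_{k+1})\mid\mathcal F_k]\ge(1-p)I_kH(\hat x_k).$$
Iterating and using $H\le1$ proves (18). ∎

**Corollary 1 (Constraint satisfaction).** Under the hypotheses of Theorem 1, $u_k\in\mathcal U$ for all $k$. Whenever the SMPC is feasible at time $k$, $\mathbb P(x_k\in\mathcal X\mid\mathcal F_k)\ge1-p_x$.

*Proof.* The input bound holds by construction. The state bound follows from (D1), (3) and the independence of $e_k$ from $\mathcal F_k$. ∎

**Theorem 2 (Near-optimal infeasibility rate).** Let Assumptions 1 and 2 hold. Use the grid chain with $L>\kappa$ and $p=p_L:=1-m^{1/L}$.

**(a)** For every initial estimate and every $T\ge0$,
$$\mathbb P(\text{feasible at }k=0,\dots,T\mid\mathcal F_0)\ge V_L^\beta(\hat x_0)(1-p_L)^T\ge V_{T+2L}^\beta(\hat x_0).$$

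**(b)** $p^\star\le p_L\le p^\star+2d\kappa/L$.

**(c)** If $0<\varepsilon\le\frac1{10}$ and $8d\kappa^2\varepsilon^{-2}\log(1/p^\star)\le L\le\varepsilon/p^\star$, then $p_L\le(1+4\varepsilon)p^\star$.

**(d)** For every $0<\varepsilon\le\frac1{10}$, there is $L=O(d^2\kappa^3\varepsilon^{-4}\log(e/p^\star))$ with $p_L\le(1+4\varepsilon)p^\star$. The implied constant is absolute.

Part (a) says that one time-invariant SMPC competes with the optimal controllers for all initial estimates and task lengths at once. The competitor runs $2L$ more steps, with constraints shrunk by a factor $\beta\ge1-2\kappa/L$.

*Proof.* (a) Lemmas 1 and 3(1) give $H\ge V_L^\beta$, so the first inequality follows from (18). Also, $(1-p_L)^T=m^{T/L}\ge m_L(\beta)^{\lceil T/L\rceil}$. The second inequality follows from (5), because $L+L\lceil T/L\rceil\le T+2L$.

(b) Since $V_L^\beta(0)>0$, part (a) and (6) give $p_L\ge p^\star$.

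For the upper bound, write $n_k=G\xi_k$, where $\xi=(\xi_0,\dots,\xi_{L-1})$ is standard Gaussian in $\mathbb R^{Ld}$. Take an initial point $x^\circ$ and a Markov policy $(\pi_k)$ that attain $m_L(1)$. Let $\mathcal S\subseteq\mathbb R^{Ld}$ be the set of sequences on which they succeed. By (6),
$$\mathbb P(\xi\in\mathcal S)=m_L(1)\ge(1-p^\star)^L\ge1-Lp^\star. \tag{19}$$

Now start at $\beta x^\circ$ and apply $u_k=\beta\pi_k(\hat x_k/\beta)\in\beta\mathcal U$. By linearity, the estimate stays in $\beta\hat{\mathcal X}$ exactly when $\xi/\beta\in\mathcal S$. The law of $\xi/\beta$ has density
$$\Lambda(\xi)=\beta^{Ld}e^{\vartheta|\xi|^2/2},\qquad\vartheta=1-\beta^2\le4\kappa/L,$$
relative to the law of $\xi$. Hence Lemma 1 gives
$$m\ge m_L(\beta)\ge\mathbb E[\Lambda(\xi)\mathbf 1_{\mathcal S}(\xi)]. \tag{20}$$
As $\Lambda\ge\beta^{Ld}$, we obtain $m^{1/L}\ge\beta^d(1-p^\star)$. Therefore $p_L\le p^\star+d(1-\beta)\le p^\star+2d\kappa/L$.

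(c) Put $r=\varepsilon^{-1}\log(1/p^\star)$. The hypotheses give $p^\star\le\frac1{10}$, so $r>1$. They also give $L\ge8d\kappa^2r/\varepsilon$, so $r\vartheta\le\frac12$. We have $\mathbb E\Lambda^r=\beta^{Ldr}(1-r\vartheta)^{-Ld/2}$. Using $\log(1-t)\le-t$ and $-\log(1-t)\le t+t^2$ on $[0,\frac12]$,
$$\frac1r\log\mathbb E\Lambda^r=\frac{Ld}2\Big[\log(1-\vartheta)-\frac{\log(1-r\vartheta)}r\Big]\le\frac{Ldr\vartheta^2}2\le\frac{8d\kappa^2r}L\le\varepsilon.$$
Since $\mathbb E\Lambda=1$, Hölder's inequality with (19) and (20) yields
$$1-m\le\mathbb E[\Lambda\mathbf 1_{\mathcal S^c}]\le e^\varepsilon(Lp^\star)^{1-1/r}\le e^{2\varepsilon}Lp^\star\le\varepsilon e^{2\varepsilon}.$$
It follows that
$$p_L\le\frac{-\log m}L\le\frac{1-m}{Lm}\le\frac{e^{2\varepsilon}}{1-\varepsilon e^{2\varepsilon}}\,p^\star\le\frac{1+2.22\varepsilon}{1-1.222\varepsilon}\,p^\star\le(1+4\varepsilon)p^\star,$$
where the last two steps use $\varepsilon\le\frac1{10}$.

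(d) Let $L_1=\lceil8d\kappa^2\varepsilon^{-2}\log(e/p^\star)\rceil$. If $L_1\le\varepsilon/p^\star$, apply (c) with $L=L_1$. Otherwise take $L=\lceil d\kappa L_1/(2\varepsilon^2)\rceil$. Then $2d\kappa/L\le4\varepsilon^2/L_1<4\varepsilon p^\star$, and (b) applies. ∎

The last theorem locates $p^\star$ using only the recursion (14).

**Theorem 3 (Bounds and small-noise exponent).** Let Assumptions 1 and 2 hold, and use the actual covariance $\Phi$ in (14). For every integer $L>\kappa$,
$$\frac{\Psi(\rho_L)}L\le p^\star\le1-\chi_{Ld}(\alpha\rho_L)^{1/L}. \tag{21}$$
The SMPC with the quantile chain guarantees the rate on the right. If $\Phi$ is replaced by $\sigma^2\Phi$, with $A,B,\hat{\mathcal X},\mathcal U$ fixed, then
$$\lim_{\sigma\to0}\sigma^2\log\frac1{p^\star(\sigma)}=\frac{\rho_\infty^2}2. \tag{22}$$
Here $\rho_\infty$ is computed for $\Phi$, and it satisfies $\alpha\rho_L\le\rho_\infty\le\rho_L$.

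*Proof.* The upper bound follows from Lemma 2, Theorem 1 and (6), since $H(0)>0$.

For the lower bound, let $\zeta$ be a standard Gaussian variable independent of $n$. We show by induction that
$$1-V_j^1(x)\ge\mathbb P\big((x,\zeta)\notin\mathcal E_j\big). \tag{23}$$
This is clear if $j=0$ or $x\notin\hat{\mathcal X}$. Assume it for $j$, and let $x\in\hat{\mathcal X}$, $u\in\mathcal U$ and $z=Ax+Bu$. Then
$$\begin{aligned}1-\mathbb E\,V_j^1(z+n)&\ge\max_i\mathbb P\big(a_i^\top(z+n)+\gamma_i\zeta>b_i\big)\\&=\max_i\mathbb P\big(a_i^\top z+(\gamma_i^2+a_i^\top\Phi a_i)^{1/2}\zeta>b_i\big)\\&=\mathbb P\big((z,\zeta)\notin\tilde{\mathcal E}_j\big)\ \ge\ \mathbb P\big((x,\zeta)\notin\mathcal E_{j+1}\big).\end{aligned}$$
The last equality holds because the events in the second line are increasing in the single variable $\zeta$, and hence nested. Minimizing over $u$ proves (23) for $j+1$. Consequently $Lp^\star\ge1-m_L(1)\ge\Psi(\rho_L)$.

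Replacing $\Phi$ by $\sigma^2\Phi$ replaces $\rho_L$ by $\rho_L/\sigma$ and leaves $\kappa$ unchanged. As $s\to\infty$, both $\log\Psi(s)$ and $\log(1-\chi_{Ld}(s)^{1/L})$ are asymptotic to $-s^2/2$. By (21), every limit point of $\sigma^2\log(1/p^\star(\sigma))$ lies in $[\alpha^2\rho_L^2/2,\ \rho_L^2/2]$. Letting $L\to\infty$ proves (22). The same interval then gives $\alpha\rho_L\le\rho_\infty$. ∎

## VI. Example

We compare the guarantees analytically. Take $A=B=C=1$, $Q=\sigma^2$ and the steady-state filter, so that $\Phi=\sigma^2$. Let $\mathcal U=[-1,1]$ and $\hat{\mathcal X}=[-b,b]$, with an integer $b\ge2$.

*One-step guarantees.* Suppose a controller has a nonempty time-invariant feasible set in $[-b,b]$, and stays in it with probability at least $1-p_f$ from each of its points, as in [1]. Let the estimate approach the supremum of this set. Since $u\ge-1$, we obtain
$$p_f\ge\Psi(1/\sigma)=\exp\Big(-\frac{1+o(1)}{2\sigma^2}\Big)\qquad(\sigma\to0).$$
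This holds for every horizon, gain and confidence set, and it does not improve with $b$.

*The proposed SMPC.* For $s\ge0$, the set $\tilde{\mathcal E}_{L-1}$ is described by
$$|z|+\sigma\sqrt j\,s\le b+j-1,\qquad j=1,\dots,L.$$
This follows by induction. The best input gives $|z|=\max(|x|-1,0)$, the tightening in (14) then replaces $\sqrt j$ by $\sqrt{j+1}$, and the bound $|x|\le b$ supplies the row $j=1$. Thus
$$\rho_L=\min_{1\le j\le L}\frac{b+j-1}{\sigma\sqrt j},\qquad\rho_\infty=\frac{2\sqrt{b-1}}\sigma.$$
Theorems 2 and 3 give an SMPC with rate
$$p=\exp\Big(-\frac{4(b-1)+o(1)}{2\sigma^2}\Big).$$
Its exponent is at least $4(b-1)$ times that of any such one-step guarantee.

The gap is also large at moderate noise. Let $\sigma=1$ and $b=25$, so that $p_f\ge\Psi(1)>0.158$. The feedback $u=-\hat x/25$ is admissible while $|\hat x|\le25$. From $\hat x_0=0$, it produces a centered Gaussian process with standard deviation at most $25/7$. Šidák's inequality [20] states that $\mathbb P(|Y_k|\le t_k\ \forall k)\ge\prod_k\mathbb P(|Y_k|\le t_k)$ for every centered Gaussian vector $Y$. It gives $p^\star\le2\Psi(7)<2.6\times10^{-12}$. By Theorem 2(d), a sufficiently long grid chain certifies $p<3\times10^{-12}$.

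## VII. Conclusions

We replaced the one-step confidence set of [1] by an average of finite-horizon survival certificates with staggered deadlines. For stabilizable plants with compact polytopic constraints and a steady-state filter, the resulting SMPC respects the hard input bounds and has an infeasibility rate within any prescribed factor $1+\varepsilon$ of the optimum.

Optimality is relative to the chosen set $\hat{\mathcal X}$. For a filter in its transient, we prove the guarantee (18) but not its optimality. The grid grows exponentially with the state dimension, the constants in the bounds on $L$ have not been optimized, and we make no claim about closed-loop cost.

## Appendix

### A. Proof of Lemma 2

The set $\alpha\tilde{\mathcal E}_j\cap\{s\ge0\}$ is compact and convex, and $\chi_{(j+1)d}$ is continuous and log-concave. Hence $f_j$ is upper semicontinuous and log-concave, with bounded support. By (10) and (14),
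$$g_j(x)=\max\{\chi_{jd}(s):s\ge0,\ (x,s)\in\alpha\mathcal E_j\},\qquad0\le j\le L.$$
In particular, $m=\chi_{Ld}(\alpha\rho_L)>0$ and $g_j(0)>0$.

It remains to check (11). Since $\Phi_k\preccurlyeq GG^\top$, we can write $n_k=G\xi_k$, where $\xi_k$ is a centered Gaussian vector in $\mathbb R^d$ with covariance at most $I$. Diagonalizing this covariance shows that $|\xi_k|^2$ is stochastically dominated by a chi-square variable with $d$ degrees of freedom.

Let $s\ge0$ and $(z,s)\in\alpha\tilde{\mathcal E}_j$. By (15), scaled by $\alpha$,
$$\big(z+G\xi_k,\ (s^2-|\xi_k|^2)^{1/2}\big)\in\alpha\mathcal E_j\qquad\text{whenever }|\xi_k|\le s.$$
Let $\xi'$ be an independent standard Gaussian vector in $\mathbb R^{jd}$, with $\xi'=0$ if $j=0$. Then
$$\mathbb E\,g_j(z+n_k)\ge\mathbb P\big(|\xi_k|^2+|\xi'|^2\le s^2\big)\ge\chi_{(j+1)d}(s).$$
Maximizing over $s$ gives (11). ∎
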